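\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\om}{\overline{m}}
\newcommand{\um}{\underline{m}}
\newcommand{\yB}{y_q^{\mathrm{Bayes}}}
\newcommand{\he}{\mathfrak{h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Single-layer Attention is Optimal for Non-Gaussian\\ Multi-modal In-context Learning, at a Sharp Cost in Heads}
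\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth has been proposed as the ingredient that allows attention to learn multi-modal tasks in context. In a Gaussian latent factor model, Barnfield, Sen and Sur proved that no single attention layer recovers the Bayes predictor, whereas deep linear cross-attention does. We determine how far this separation extends. Within the sub-Gaussian class, one softmax layer approaches the Bayes risk as its number of heads $H$ grows if and only if the latent factor is not Gaussian, and gradient flow finds such a layer. With the same latent laws and Gaussian noise, linear cross-attention is suboptimal at every depth. Our main result gives the exact cost of using one layer. For bounded latent laws under a non-degeneracy condition, the best dimension-free excess risk is $H^{-\alpha+o(1)}$, where $\alpha$ is a harmonic measure evaluated at the complex zeros of the partition function of the latent factor. The exponent equals one up to a critical signal strength, is smaller than one beyond it, and tends to zero as the signal grows.
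\end{abstract}

\section{Introduction}

A model learns in context when it solves a new task from the examples in its prompt, with its weights held fixed \cite{brown}. A basic question about in-context learning (ICL) is which tasks require depth. One layer of linear attention suffices for regression with a fixed covariance \cite{zfb}. Barnfield, Sen and Sur \cite{bss} introduced a multi-modal problem in which several noisy views share a latent factor, and the strength of that factor changes between prompts. They proved that one layer of linear or softmax attention fails on this problem. They also proved that a stack of linear cross-attention (LCA) layers, trained by gradient flow, becomes Bayes optimal as its depth grows.

Both theorems assume Gaussian data. In this work we keep their factor model, their class of single-layer predictors and their long-context limit, and we let the law of the latent factor vary. Our contributions are the following.

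\begin{itemize}
\item We show that one softmax layer is Bayes optimal in the limit of many heads exactly when the latent factor is non-Gaussian. For these laws and Gaussian noise, the LCA model has a positive gap at every depth. The ranking of the two architectures is therefore reversed (Section~\ref{sec:icl}).

\item We show that gradient flow on all parameters of the layer reaches the Bayes risk in the same limit (Section~\ref{sec:main}).

\item We prove a lower bound on the number of heads, for arbitrary weights, and give a construction with the same exponent. Excess risk $\varepsilon$ in all dimensions takes $\varepsilon^{-1/\alpha+o(1)}$ heads, for an explicit $\alpha\in(0,1]$ that has a phase transition in the signal strength (Section~\ref{sec:main}).
\end{itemize}

The main technical challenge is the lower bound. A layer with $H$ heads sees $O(H)$ linear measurements of the task vector, which suggests a rate of $1/H$. However, the layer can only add the outputs of its heads. We show that this forces its average prediction to extend holomorphically, as a function of the signal strength, to a fixed disc in the complex plane. The Bayes predictor may have poles in that disc, and their positions determine the rate.

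\section{Prior work}

The closest work is \cite{bss}. Its Theorem~4.1 rules out exact Bayes optimality of one layer. The softmax case rests on the fact that attention acts linearly on an infinite Gaussian prompt, which also appears in \cite{castin,bb}. Appendix~J of \cite{bss} tests LCA on non-Gaussian covariates. Its prediction errors are measured on labels that are linear in the covariates, so it does not address the nonlinear Bayes predictor studied here. Other results on depth under varying covariances include \cite{gatmiry,bordelon}.

Softmax attention is known to be exactly optimal for some special non-Gaussian laws. Smart, Bietti and Sengupta \cite{smart} show that one head is the Bayes denoiser for data supported on a sphere. The case of a Rademacher latent factor below is an instance of their observation. Gabet, Boursier and Boyer \cite{gabet} realize the Bayes denoiser of a Gaussian mixture with two heads, and separate it from multi-layer linear attention. In those examples the Bayes rule already has the algebraic form of a softmax, which is not true for a general latent law. Universality theorems for attention use deep networks with MLPs \cite{furuya} or sequences of fixed length \cite{hu}. Lower bounds on the number of heads were proved in \cite{amsel} for heads of low rank. Our heads have full rank.

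Our head count is related to the approximation of radial functions by sums of ridge functions \cite{es,daniely,ses}. The lower bounds in those papers are superpolynomial in the dimension and the inverse accuracy jointly. Here we find the exact exponent in the accuracy for one fixed analytic target. We borrow several classical ideas: duality for density statements \cite{cybenko}, averaging over random directions \cite{barron,ses}, lazy training \cite{lazy}, the comparison of trace and rank behind the Welch bound \cite{welch}, and the Yang--Lee argument for zeros of partition functions \cite{yl}. For harmonic measure and approximation by bounded analytic functions, see \cite{ransford,walsh}.

\section{Problem setup}\label{sec:setup}

We follow \cite{bss} and stack the modalities into one vector in $\R^d$. A task is a pair $\tau=(m,\zeta)\in\R^{d+1}$. A prompt consists of $L$ examples and a query, generated by
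\begin{equation}\label{eq:data}
x_i=u_i m+\mu_i,\qquad y_i=\zeta u_i,\qquad i\in[L]\cup\{q\}.
\end{equation}
The latent factors $u_i$ are copies of a variable $u$, and the noise vectors $\mu_i$ are copies of a vector $\mu$. Both are standard Gaussian in \cite{bss}. Throughout, we assume only the following.

\begin{assumption}\label{as:basic}
The variables $m,\zeta,u_i,\mu_i$ are mutually independent. The variables $u$, $\zeta$ and $\mu$ are centered and sub-Gaussian, with $\E u^2=\E\zeta^2=1$ and $\E\mu\mu^\top=I_d$. The vector $m$ is bounded and has a Lebesgue density.
\end{assumption}

The target is $\yB=\E[y_q\mid m,\zeta,x_q]$. For $t\in\R$ and $\theta\in\C$, define
\begin{equation}\label{eq:M}
M(t,\theta)=\E\, e^{tu-\theta u^2/2},\qquad
\eta(t,\theta)=\frac{\partial_tM(t,\theta)}{M(t,\theta)},\qquad
\psi(t)=\eta(t,0),
\end{equation}
wherever these expressions make sense. We call $M$ the partition function. When the noise is Gaussian,
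\begin{equation}\label{eq:bayes}
\yB=\zeta\,\eta(m^\top x_q,\|m\|^2).
\end{equation}
We write $\kappa_j$ for the cumulants of $u$, so that $\psi^{(j)}(0)=\kappa_{j+1}$.

\section{ICL with single-layer attention}\label{sec:icl}

\paragraph{The model.} Put $z_j=(x_j,y_j)$ and $\bar x=(x_q,1)$. A softmax layer with $H$ heads predicts
\begin{equation}\label{eq:model}
\hat y^{(L)}=\ell^\top\bar x+\sum_{h=1}^H
\frac{\sum_{j=1}^L \exp(z_j^\top A_h\bar x)\,c_h^\top z_j}{\sum_{j=1}^L\exp(z_j^\top A_h\bar x)},
\end{equation}
with parameters $\ell,c_h\in\R^{d+1}$ and $A_h\in\R^{(d+1)\times(d+1)}$. This is the class treated in \cite[Theorem~4.1 and Appendix~D.3]{bss}, with the value biases absorbed into $\ell$. It allows any head dimension, a query bias, a residual connection and an affine readout. It has no MLP and no normalization. Letting the query attend to itself does not change the almost sure limit below.

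\paragraph{The ICL criterion.} By Lemma~\ref{lem:limit}, as $L\to\infty$ the prediction converges almost surely and in mean square to
\begin{equation}\label{eq:limit}
\hat y=g(x_q)+\sum_{h=1}^H(c_h^\top\tau)\,\psi(\tau^\top A_h\bar x),
\end{equation}
where the function $g$ depends on the parameters but not on the task. Define
\[
\cE=\E(\hat y-\yB)^2,\qquad \cE_d(H)=\inf_{\ell,(c_h,A_h)_{h\le H}}\cE .
\]
Up to the constant Bayes risk, $\cE$ is the limiting population loss used in \cite{bss}.

\begin{theorem}[Only a Gaussian latent factor defeats one layer]\label{thm:dichotomy}
Under Assumption~\ref{as:basic}, $\lim_{H\to\infty}\cE_d(H)=0$ if and only if $u$ is not Gaussian.
\end{theorem}

The proof is in Appendix~\ref{app:dichotomy}. Formula \eqref{eq:limit} explains the mechanism. The layer is a one-hidden-layer network in $m\bar x^\top$, and the data supply its activation function $\psi$. This activation is linear only for a Gaussian latent factor. Along any sequence of layers with summable excess risks, $\lim_H\lim_L\hat y^{(L)}=\yB$ almost surely. This is the optimality criterion that \cite{bss} establish for LCA, with the number of heads in place of the depth.

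For any depth and any weights, the long-context prediction of the LCA model of \cite{bss} is linear in $x_q$, with coefficients that depend on the task. It is therefore covered by the following elementary fact.

\begin{proposition}[Linear cross-attention fails]\label{prop:lca}
Suppose that $\mu$ is Gaussian and $u$ is not. There is $c>0$ such that every predictor of the form $w(\tau)^\top\bar x$ has excess risk at least $c$.
\end{proposition}

\section{Training setup and main results}\label{sec:main}

\textbf{Training setup.} We run gradient flow on $\cE$ in all of the parameters $(\ell,c_h,A_h)$. We start from $\ell=0$ and $c_h=0$. The matrices $A_1,A_2,\dots$ are drawn independently from one law of full support, for instance a Gaussian of any fixed variance. Let $\cE^{H}_s$ be the excess risk of the $H$-head layer at time $s$.

\begin{theorem}[Gradient flow optimality]\label{thm:flow}
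Suppose that Assumption~\ref{as:basic} holds and $u$ is not Gaussian. The flow exists for all time, and $\cE^H_s$ is non-increasing in $s$. Almost surely over the initialization, $\lim_{H\to\infty}\cE^H_s=0$ for every $s>0$.
\end{theorem}

We prove this in Appendix~\ref{app:flow}.

\medskip\noindent\textbf{The number of heads.} If $u$ is Rademacher and the noise is Gaussian, then $\eta(t,\theta)=\tanh t=\psi(t)$, and one head is exactly optimal. We now treat the other bounded laws.

\begin{assumption}\label{as:rate}
The noise is $\cN(0,I_d)$. The latent factor satisfies $|u|\le R$ and is not Rademacher. The law of $m$ is rotation invariant, and $\|m\|^2$ has a density on $I=[\um,\om]$ that is bounded below by a positive constant, where $0\le\um<\om<\infty$. The laws of $u$, $\zeta$ and $\|m\|^2$ do not depend on $d$.
\end{assumption}

Consider the disc and the zero set
\[
D=\{\theta\in\C:|\theta-\om|<\om\},\qquad
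\cZ=\{\theta\in\C: M(t,\theta)=0\text{ for some }t\in\R\}.
\]
Let $\omega(\theta)$ be the probability that planar Brownian motion started at $\theta$ reaches $\C\setminus D$ before it hits $I$. On $D\setminus I$ this is the harmonic measure of $\partial D$. It equals $0$ on $I$ and $1$ outside $D\cup I$. Define
\begin{equation}\label{eq:alpha}
\alpha=\inf_{\theta\in\cZ}\omega(\theta).
\end{equation}
We say that $u$ has \emph{nonvanishing cumulants} if either $\kappa_j\neq0$ for all $j\ge2$, or $u$ is symmetric and $\kappa_j\ne0$ for all even $j\ge 2$. The uniform law and normalized sums of independent signs have this property, by the product formulas for $\sinh(t)/t$ and $\cosh t$.

\begin{theorem}[Exact exponent in the number of heads]\label{thm:rate}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:rate} hold, and let $\delta>0$. For all sufficiently large $H$:
\begin{enumerate}
\item $\displaystyle\liminf_{d\to\infty}\cE_d(H)\ge H^{-\alpha-\delta}$.
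\item If $u$ has nonvanishing cumulants, then $\displaystyle\sup_d\cE_d(H)\le H^{-\alpha+\delta}$.
\end{enumerate}
In the second case, the least number of heads that achieves excess risk $\varepsilon$ in every dimension is $\varepsilon^{-1/\alpha+o(1)}$.
\end{theorem}

The two parts are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. The lower bound places no restriction on the size of the weights. The next result, proved in Appendix~\ref{app:alpha}, describes the exponent.

\begin{proposition}[Phase transition]\label{prop:alpha}
Under Assumptions~\ref{as:basic} and~\ref{as:rate}, let
\[
m_c=\inf\Bigl\{\frac{|\theta|^2}{2\re\theta}:\theta\in\cZ,\ \re\theta>0\Bigr\}.
\]
Then $2\pi/R^2\le m_c<\infty$. We have $\alpha=1$ for $\om\le m_c$, and $0<\alpha<1$ for $\om>m_c$. If $I$ is replaced by $NI$, then $\alpha\to0$ as $N\to\infty$.
\end{proposition}

\noindent\textbf{An example.} Let $u$ be the sum of two independent signs, divided by $\sqrt2$. Then $m_c=\pi$. For $\um=0$ and $\om\ge\pi$, Appendix~\ref{app:alpha} gives
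\begin{equation}\label{eq:example}
\alpha=\frac2\pi\bigl(\arctan q+\arctan 2q\bigr),\qquad
q=\Bigl(\frac{\sqrt{1+3\pi^2/\om^2}-1}{2}\Bigr)^{1/2}.
\end{equation}
In particular $\alpha\sim3\sqrt3/\om$ for large $\om$. Take $\|m\|$ uniform on $[0,5]$, a prior used in the experiments of \cite{bss}. If the latent factor is one sign, one head is exact. If it is the normalized sum of two signs, the number of heads is $\varepsilon^{-1/\alpha+o(1)}$ with $1/\alpha\approx4.9$. If it is Gaussian, no number of heads suffices for small $\varepsilon$.

\medskip\noindent\textbf{The role of depth.} Depth is not needed for optimality with a non-Gaussian latent factor, but it removes the polynomial cost in Theorem~\ref{thm:rate}. The following is proved in Appendix~\ref{app:two}.

\begin{proposition}[Two layers]\label{prop:two}
In the setting of Theorem~\ref{thm:rate}(2), suppose that $|\zeta|=1$. Two softmax layers with $d$ additional embedding coordinates achieve excess risk $\varepsilon$ at infinite context with $\varepsilon^{-o(1)}$ heads, uniformly in $d$.
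\end{proposition}

\section{Discussion}

The failure of single-layer attention in \cite{bss} extends to all sub-Gaussian noise, with a gap that is uniform in the number of heads. No such gap exists for any other sub-Gaussian latent law. For bounded laws other than Rademacher, the obstruction becomes a polynomial lower bound on the number of heads, whose degree grows without bound with the signal.

Some limitations remain. As in the optimality theorems of \cite{bss}, the context length tends to infinity first. Our construction uses large value weights, and we do not bound the context length that it needs. Theorem~\ref{thm:flow} gives no rate, so we do not know whether training attains the exponent $\alpha$. We have not determined the exponent for unbounded latent laws or for laws with missing cumulants. Finally, the lower bound takes $d\to\infty$ at fixed $H$, and it would be useful to know how large $d$ must be.

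\begin{thebibliography}{99}
\small
\bibitem{as} M. Abramowitz and I. Stegun. \emph{Handbook of Mathematical Functions}. 1964.
\bibitem{amsel} N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
\bibitem{bss} N. Barnfield, S. Sen and P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872, 2026.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem{bordelon} B. Bordelon, M. Letey and C. Pehlevan. Theory of scaling laws for in-context regression: depth, width, context and time. Preprint, 2025.
\bibitem{bb} E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.
\bibitem{brown} T. Brown et al. Language models are few-shot learners. \emph{NeurIPS}, 2020.
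\bibitem{castin} V. Castin, P. Ablin, J. A. Carrillo and G. Peyr\'e. A unified perspective on the dynamics of deep transformers. Preprint, 2025.
\bibitem{lazy} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{cramer} H. Cram\'er. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.}, 1936.
\bibitem{cybenko} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 1989.
\bibitem{daniely} A. Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem{es} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{furuya} T. Furuya, M. V. de Hoop and G. Peyr\'e. Transformers are universal in-context learners. arXiv:2408.01367, 2024.
\bibitem{gabet} S. Gabet, E. Boursier and C. Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.
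\bibitem{gatmiry} K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka and S. Kumar. On the role of depth and looping for in-context learning with task diversity. Preprint, 2024.
\bibitem{hu} J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu and H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.
\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{ses} I. Safran, R. Eldan and O. Shamir. Depth separations in neural networks: what is actually being separated? \emph{COLT}, 2019.
\bibitem{smart} M. Smart, A. Bietti and A. M. Sengupta. In-context denoising with one-layer transformers: connections between attention and associative memory retrieval. \emph{ICML}, 2025.
\bibitem{walsh} J. L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. AMS, 5th edition, 1969.
\bibitem{welch} L. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inf. Theory}, 1974.
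\bibitem{yl} C. N. Yang and T. D. Lee. Statistical theory of equations of state and phase transitions I. \emph{Phys. Rev.}, 1952.
\bibitem{zfb} R. Zhang, S. Frei and P. Bartlett. Trained transformers learn linear models in-context. \emph{JMLR}, 2024.
\end{thebibliography}

\appendix

\section{Notation, basic identities, and the Bayes predictor}

The letters $c$ and $C$ denote positive constants that may change from line to line. For a random vector $z$, put $\Lambda_z(a)=\log\E e^{a^\top z}$. Conditionally on the task, a context token has cumulant generating function
\begin{equation}\label{eq:cgf}
\Lambda_\tau(a)=\Lambda_u(\tau^\top a)+\Lambda_\mu(a_1,\dots,a_d),\qquad \Lambda_u'=\psi .
\end{equation}
With Gaussian noise, the density of $x_q$ given $(m,u_q)$, relative to $\cN(0,I_d)$, is $\exp(u_qm^\top x-u_q^2\|m\|^2/2)$. Bayes' formula gives \eqref{eq:bayes}. It also follows that the relative density of $x_q$ given $m$ is $M(m^\top x,\|m\|^2)$.

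\begin{lemma}[Growth]\label{lem:growth}
If $z$ is centered and sub-Gaussian, then $\|\nabla^j\Lambda_z(a)\|\le C_j(1+\|a\|)^j$ for every $j\ge1$. If $z$ is bounded, each of these derivatives is bounded.
\end{lemma}

\begin{proof}
The derivatives are the cumulants of $z$ under the tilted law with density $e^{a^\top z-\Lambda_z(a)}$. This settles the bounded case. In general $0\le\Lambda_z(a)\le C\|a\|^2$. Write $\E_a$ for the tilted expectation and put $s=1+\|a\|$. For each unit vector $v$ we have $\E_ae^{sv^\top z}\le e^{4Cs^2}$. Jensen's inequality then gives $\E_ae^{v^\top z/s}\le e^{4C}$. The tilted moments and cumulants of order $j$ are therefore $O(s^j)$.
\end{proof}

\begin{lemma}[Infinite-context predictor]\label{lem:limit}
Almost surely and in $L^2$,
\[
\hat y^{(L)}\longrightarrow\hat y=\ell^\top\bar x+\sum_{h=1}^Hc_h^\top\nabla\Lambda_\tau(A_h\bar x).
\]
By \eqref{eq:cgf}, this limit has the form \eqref{eq:limit}.
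\end{lemma}

\begin{proof}
Condition on $(\tau,x_q)$. The strong law, applied to each numerator and denominator in \eqref{eq:model}, gives the almost sure limit.

Put $\hat\Lambda(a)=\log(L^{-1}\sum_je^{a^\top z_j})$. A head outputs $c^\top\nabla\hat\Lambda(a)$ with $a=A\bar x$. By convexity,
\[
|c^\top\nabla\hat\Lambda(a)|\le\max_\pm|\hat\Lambda(a\pm c)-\hat\Lambda(a)|.
\]
Jensen's inequality gives $\hat\Lambda(a)\ge L^{-1}\sum_ja^\top z_j$. By Markov's inequality, $\hat\Lambda(a)>\Lambda_\tau(a)+s$ has conditional probability at most $e^{-s}$. Hence the conditional fourth moment of each head is bounded, uniformly in $L$, by a polynomial in $\|\tau\|$ and $\|x_q\|$. These variables have all moments, so the convergence also holds in $L^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

\subsection{A density lemma}

The ridge functions that we use have no additive bias. We therefore work with dilations and the Mellin transform.

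\begin{lemma}\label{lem:mellin}
Let $\xi$ be a random vector with $\E\|\xi\|^4<\infty$ and $\xi\ne0$ almost surely. Let $\chi\not\equiv0$ be continuous and either odd or even, with $|\chi(s)|\le C\min(|s|,s^2)$. Then the closed span in $L^2$ of the variables $\chi(a^\top\xi)$ contains every square-integrable $\phi(\xi)$ such that $\phi$ has the same parity as $\chi$.
\end{lemma}

\begin{proof}
Let $Y\in L^2$ be orthogonal to every $\chi(a^\top\xi)$. We must show that $\E[Y\phi(\xi)]=0$. Fix $a$ and put $s=a^\top\xi$. Let $\epsilon(s)=\operatorname{sign}(s)$ in the odd case and $\epsilon(s)=\mathbf 1\{s\ne0\}$ in the even case.

For $1<\re p<2$, the integral $\tilde\chi(p)=\int_0^\infty\chi(\lambda)\lambda^{-p-1}d\lambda$ converges absolutely. It is holomorphic in $p$, and by Fourier uniqueness it is not identically zero. Fubini's theorem gives
\[
0=\int_0^\infty\E[Y\chi(\lambda s)]\,\lambda^{-p-1}d\lambda=\tilde\chi(p)\,\E[Y\epsilon(s)|s|^p].
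\]
The zeros of $\tilde\chi$ are isolated, so the last factor vanishes on the line $\re p=3/2$. On this line it is the Fourier transform of the finite signed measure
\[
B\mapsto\E\bigl[Y\epsilon(s)|s|^{3/2}\,\mathbf 1\{\log|s|\in B\}\bigr].
\]
That measure is therefore zero. By dominated convergence, $\E[Y\epsilon(s)f(|s|)]=0$ for every bounded measurable $f$.

Let $\nu(B)=\E[Y\mathbf 1\{\xi\in B\}]$ and $\nu^-(B)=\nu(-B)$. In the odd case take $f=\sin$. Since $a$ is arbitrary, $\nu=\nu^-$. In the even case take $f=1-\cos$. Then $\nu+\nu^-$ has a constant Fourier transform and no mass at the origin, so it is zero. In both cases $\int\phi\,d\nu=0$.
\end{proof}

\subsection{The non-Gaussian case}

Put $b(m,x_q)=\E[u_q\mid m,x_q]$, so that $\yB=\zeta b(m,x_q)$. Let $\xi=m\bar x^\top$, viewed as a vector. Take $c_h$ to be a multiple of the last basis vector, and take the last row of $A_h$ to be zero. By Lemma~\ref{lem:limit}, such heads output arbitrary multiples of $\zeta\psi(a^\top\xi)$, for any $a$. Since $\zeta$ is independent of $(m,x_q)$, it suffices to show that $b(m,x_q)$ is in the closed span of the variables $\psi(a^\top\xi)$.

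Let $\chi(s)=\psi(2s)-2\psi(s)$. By Lemma~\ref{lem:growth}, $|\chi(s)|\le C\min(|s|,s^2)$. The span contains the ridge functions of the odd and even parts of $\chi$. The $j$th derivative of $\chi$ at zero is $(2^j-2)\kappa_{j+1}$.

If the odd part of $\chi$ vanished, then $\kappa_4=\kappa_6=\dots=0$. The difference of two independent copies of $u$ would then be Gaussian. Cram\'er's theorem \cite{cramer} states that independent variables with a Gaussian sum are Gaussian, so this is excluded. Similarly, the even part of $\chi$ can vanish only if $u$ is symmetric.

When $m\neq0$, the vector $\xi$ determines $(m,x_q)$, and $-\xi$ corresponds to $(-m,x_q)$. If $u$ is not symmetric, we apply Lemma~\ref{lem:mellin} to both parities. The closed span then contains every bounded function of $\xi$, and hence it contains $b$.

If $u$ is symmetric, it remains to show that $b$ has a version that is odd in $m$. Let $S$ be an independent uniform sign, and put $m'=Sm$ and $u'=Su_q$. Then $x_q=u'm'+\mu_q$, and $(u',\mu_q)$ is independent of $(m',S)$. Thus $\E[u'\mid m',x_q,S]=b'(m',x_q)$ for a function $b'$ that does not involve $S$. The triples $(u',m',x_q)$ and $(-u',-m',x_q)$ have the same law, so $b'$ may be replaced by its odd part in $m'$. Restricting to $S=1$ shows that $b'$ is a version of $b$. \qed

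\subsection{The Gaussian case}

This adapts the argument of \cite{bss}. Here $\psi(s)=s$. By \eqref{eq:limit}, for any number of heads,
\[
\E[\zeta\hat y\mid m,x_q]=(m,1)^\top B\bar x
\]
for a fixed matrix $B$. The conditional Cauchy--Schwarz inequality gives $\cE\ge\E((m,1)^\top B\bar x-b(m,x_q))^2$. These approximants form a finite-dimensional space. If $\cE_d(H)\to0$, it follows that $b=(m,1)^\top B\bar x$ almost surely for some $B$.

A conditional mean that is affine in $x_q$ equals the best affine predictor, which is $m^\top x_q/(1+\|m\|^2)$. So $m/(1+\|m\|^2)$ agrees with an affine function of $m$ on a set of positive Lebesgue measure. By analyticity they agree everywhere. This is impossible, because that function is bounded and not constant. \qed

\begin{proof}[Proof of Proposition~\ref{prop:lca}]
Fix $m\ne0$ and put $\theta=\|m\|^2$. If $\eta(\cdot,\theta)$ were affine, then $\log M(\cdot,\theta)$ would be quadratic. The law of $u$ reweighted by $e^{-\theta u^2/2}$ would be Gaussian, and so would the law of $u$. Since $x_q$ has a positive density given $m$, the conditional $L^2$ distance from $\eta(m^\top x_q,\theta)$ to the affine functions of $x_q$ is positive. Take $c$ to be the expectation of its square.
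\end{proof}

\section{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

Put $\Phi(A)=\nabla\Lambda_\tau(A\bar x)$. By \eqref{eq:cgf}, Lemma~\ref{lem:growth} and dominated convergence, $\Phi$ is continuous into $L^2$ and the loss is smooth. Let $\vartheta_s$ be the full parameter vector. We have $\frac{d}{ds}\cE^H_s=-\|\dot\vartheta_s\|^2$ and $\cE_0^H\le1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:move}
\|\vartheta_s-\vartheta_0\|^2\le s .
\end{equation}
In particular, the flow exists for all time.

Fix $\varepsilon>0$. Appendix~\ref{app:dichotomy} provides distinct matrices $A^1,\dots,A^n$ and vectors $c^1,\dots,c^n$ such that $\sum_i(c^i)^\top\Phi(A^i)$ is within $\varepsilon$ of $\yB$ in $L^2$. Choose $\rho>0$ so small that the closed balls of radius $2\rho$ around the $A^i$ are disjoint. Also require that replacing each $\Phi(A^i)$ by any average of $\Phi$ over its ball changes the predictor by at most $\varepsilon$ in $L^2$.

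Let $N_i$ be the number of heads initialized within distance $\rho$ of $A^i$. Almost surely, $N_i/H$ has a positive limit. Put $c_h^*=c^i/N_i$ for these heads, $c_h^*=0$ for all other heads, and $\ell^*=0$. Writing $w=(\ell,c_1,\dots,c_H)$, we have $\|w^*\|^2=O(1/H)$.

By \eqref{eq:move}, no head moves farther than $\rho$ before time $\rho^2$. Hence $\cE(w^*,A(s))\le4\varepsilon^2$ for $s\le\rho^2$. The loss is convex in $w$, so on this time interval
\[
\frac12\frac{d}{ds}\|w_s-w^*\|^2\le\cE(w^*,A(s))-\cE^H_s\le4\varepsilon^2-\cE_s^H .
\]
Integrate up to $s_0=\min(s,\rho^2)$ and use that the loss is non-increasing. This gives $\cE^H_s\le4\varepsilon^2+\|w^*\|^2/(2s_0)$ for every $s>0$. Let $H\to\infty$, and then let $\varepsilon\to0$ along a sequence. \qed

\section{Proof of Proposition~\ref{prop:alpha}}\label{app:alpha}

Since $u$ is bounded, $M$ is entire in $\theta$. For real $a$ and $b$,
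\[
\re\bigl(e^{ibR^2/4}M(t,a+ib)\bigr)=\E\Bigl[e^{tu-au^2/2}\cos\frac{b(u^2-R^2/2)}{2}\Bigr].
\]
This is positive when $|b|<2\pi/R^2$. Therefore
\begin{equation}\label{eq:strip}
\cZ\subset\{\theta:|\im\theta|\ge2\pi/R^2\}.
\end{equation}
The function $\omega$ is bounded away from zero on this set, so $\alpha>0$. The inequality $|\theta|^2\ge2\re\theta\,|\im\theta|$ gives $m_c\ge2\pi/R^2$. Moreover, $\alpha<1$ exactly when $\cZ$ meets $D=\{|\theta|^2<2\om\re\theta\}$, that is, when $\om>m_c$.

It remains to show that the exponent for $NI$ tends to zero, which also gives $m_c<\infty$. By scaling, this exponent is $\inf_{\theta\in\cZ}\omega(\theta/N)$. Suppose that it stays above a positive constant along a sequence $N\to\infty$. Then there is a disc $U$, centered at an interior point $w_0$ of $I$, such that $M(t,Nw)\ne0$ for all $t\in\R$, all $w\in U$ and all $N$ in the sequence.

Fix $s\in\R$. The functions $w\mapsto N^{-1}\log M(Ns,Nw)$ have holomorphic branches on $U$ that are real on the real axis. Their real parts are uniformly bounded above. Let $\mathcal S$ be the support of $u$. At real $w>0$, Laplace's principle shows that these functions converge to
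\[
w\Psi(s/w),\qquad\text{where}\qquad\Psi(s)=\max_{v\in\mathcal S}\,(sv-v^2/2).
\]
By the Borel--Carath\'eodory and Vitali theorems, the limit is analytic near $w_0$. Since $s$ is arbitrary, $\Psi$ is real analytic on $\R\setminus\{0\}$.

Put $v_+=\max\mathcal S$ and $v_-=\min\mathcal S$. For large $s$ we have $\Psi(s)=sv_+-v_+^2/2$, so this identity holds for all $s>0$. Likewise $\Psi(s)=sv_--v_-^2/2$ for all $s<0$. Letting $s\to0$ gives $v_+^2=v_-^2=\min_{\mathcal S}v^2$. Thus $|u|$ is constant and $u$ is Rademacher, a contradiction. \qed

\paragraph{The example.} Here $M(t,\theta)=\frac12(1+e^{-\theta}\cosh\sqrt2t)$. So $\cZ$ consists of the half-lines $\re\theta\ge0$, $\im\theta\in\pi(2\mathbb Z+1)$, and $m_c=\pi$.

Let $\um=0$. A branch of $p+iq=\sqrt{1-\theta/\om}$ maps $D\setminus I$ onto the upper half of the unit disc. It follows that
\[
\omega(\theta)=\frac2\pi\arctan\frac{2q}{1-p^2-q^2}.
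\]
The constraint $|\im\theta|=b\om$ reads $2|p|q=b$. Under this constraint, differentiation shows that the fraction is smallest when $q^4+q^2=3b^2/4$. Its value there is $3q/(1-2q^2)=\tan(\arctan q+\arctan2q)$, which increases with $b$. Taking $b=\pi/\om$ gives \eqref{eq:example}.

\section{Proof of Theorem~\ref{thm:rate}: the lower bound}\label{app:lower}

Fix $0<\rho<\min(\om/5,\om-\um)$, to be specified later, and put
\[
I'=I\cap[4\rho,\infty),\qquad D'=\{\theta:|\theta-\om|\le\om-3\rho\}.
\]
Then $I'$ lies in the interior of $D'$. Constants in this appendix may depend on $\rho$, but not on $H$.

\subsection{Reduction to a Gaussian problem}

Put $n=2H$. Let $\gamma_\theta$ be the density of $\cN(0,\theta I_n)$, and write $\E_\theta$ for the corresponding expectation. Let $\cR_H$ be the set of functions on $\R^n$ of the form
\[
f(z)=f_0+\sum_{h=1}^H\lambda_h(z)\,\psi(\lambda_h'(z)),
\]
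where $f_0$ is a constant and $\lambda_h,\lambda_h'$ are affine functions. Define
\[
V_{H,r}(t)=\inf_{f\in\cR_H}\int_{I'}\int_{\|z\|\le r}\bigl(f(z)-\eta(t,\theta)\bigr)^2\gamma_\theta(z)\,dz\,d\theta,
\qquad V_H(t)=\lim_{r\to\infty}V_{H,r}(t).
\]
The limit is monotone. Each $V_{H,r}$ is upper semicontinuous, hence measurable. Taking $f=0$ shows that $V_H\le R^2\om$.

\begin{lemma}\label{lem:reduce}
For every bounded interval $J$ there is $c>0$ such that, for all $H$,
\[
\liminf_{d\to\infty}\cE_d(H)\ge c\int_JV_H(t)\,dt .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $M(t,\theta)\ge e^{-\om/2}$ on $\R\times I$. At the cost of this factor, we may replace $x_q$ in the excess risk by a vector $x\sim\cN(0,I_d)$ that is independent of the task. The predictor remains \eqref{eq:limit} and the target remains \eqref{eq:bayes}.

Let $d>n+1$. Fix $\zeta\ne0$, and fix $x$ with $1/2\le\|x\|^2/d\le2$. The predictor depends on $m$ through $2H$ linear forms. We can therefore choose $U\in\R^{d\times n}$, with orthonormal columns orthogonal to $x$, such that these forms are linear functions of
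\[
t=m^\top x\qquad\text{and}\qquad z=\sqrt d\,U^\top m .
\]
For each $t$, the function $z\mapsto\hat y/\zeta$ belongs to $\cR_H$.

Given $\|m\|^2=\theta$, the vector $v=(\sqrt d\,t/\|x\|,z)$ has density
\[
C_{d,n}(2\pi\theta)^{-(n+1)/2}\Bigl(1-\frac{\|v\|^2}{d\theta}\Bigr)_+^{(d-n-3)/2},
\qquad\lim_{d\to\infty}C_{d,n}=1 .
\]
This converges to the density of $\cN(0,\theta I_{n+1})$, uniformly for bounded $v$ and $\theta\in I'$. So for fixed $r$ and all large $d$, the density of $(t,z)$ is at least $c\gamma_\theta(z)$ on $J\times\{\|z\|\le r\}$. Here $c$ depends only on $J$ and $I'$.

The conditional risk is thus at least $c\zeta^2\int_JV_{H,r}$, whatever the weights. Average over $\zeta$ and $x$, let $d\to\infty$, and then let $r\to\infty$.
\end{proof}

\subsection{Analytic continuation of the average prediction}

\begin{lemma}\label{lem:continuation}
For each $t$ there are a function $G$, holomorphic near $D'$, and a number $G_0$ with $|G_0|\le C$ such that
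\[
\int_{I'}|G(\theta)-\eta(t,\theta)|^2d\theta\le V_H(t),\qquad
\sup_{D'}|G-G_0|\le C\sqrt{H\,V_H(t)} .
\]
\end{lemma}

\begin{proof}
Write $V=V_H(t)$. For each integer $r$, choose $f_r\in\cR_H$ within $1/r$ of the infimum that defines $V_{H,r}(t)$. This sequence is bounded in $L^2$ of every ball. A subsequence converges weakly on every ball to a function $f$. By weak lower semicontinuity,
\[
\int_{I'}\E_\theta\bigl(f-\eta(t,\theta)\bigr)^2d\theta\le V .
\]
Put $G(\theta)=\E_\theta f$. The first claimed inequality follows from Jensen's inequality.

Choose $\theta_0\in[\om-\rho,\om]$ with $\E_{\theta_0}(f-\eta(t,\theta_0))^2\le V/\rho$. Put $G_0=G(\theta_0)$, so that $|G_0|\le R+\sqrt{V/\rho}\le C$. Consider the tensors $T_j=(-1)^j\int f\,\nabla^j\gamma_{\theta_0}$. Parseval's identity for Hermite polynomials gives
\begin{equation}\label{eq:parseval}
\sum_{j\ge1}\frac{\theta_0^j}{j!}\|T_j\|_F^2=\operatorname{Var}_{\theta_0}(f)\le V/\rho .
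\end{equation}
View $T_{2k}$ as an $n^k\times n^k$ matrix. Its trace is $\int f\Delta^k\gamma_{\theta_0}$. For $0<\theta<2\theta_0$, the ratio $\gamma_\theta/\gamma_{\theta_0}$ lies in $L^2(\gamma_{\theta_0})$ and has the Hermite expansion
\[
\frac{\gamma_\theta}{\gamma_{\theta_0}}=\sum_{k\ge0}\frac{(\theta-\theta_0)^k}{2^kk!}\,\frac{\Delta^k\gamma_{\theta_0}}{\gamma_{\theta_0}} .
\]
Consequently,
\begin{equation}\label{eq:series}
G(\theta)=G_0+\sum_{k\ge1}\frac{\tr T_{2k}}{2^kk!}(\theta-\theta_0)^k .
\end{equation}

We claim that $T_{2k}$ has rank at most $2H$. Consider one term $\lambda\,\psi(\lambda')$, with $\nabla\lambda=b$ and $\nabla\lambda'=a$. Put
\[
p=a^{\otimes k},\qquad q=\sum_{i=1}^ka^{\otimes(i-1)}\otimes b\otimes a^{\otimes(k-i)} .
\]
As a matrix, the derivative of order $2k$ of this term is
\[
\lambda\,\psi^{(2k)}(\lambda')\,pp^\top+\psi^{(2k-1)}(\lambda')\,(pq^\top+qp^\top).
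\]
The vectors $p$ and $q$ do not depend on $z$. Hence $\int f_r\nabla^{2k}\phi=\int\phi\nabla^{2k}f_r$ has rank at most $2H$ for every smooth, compactly supported $\phi$. An upper bound on rank is preserved under limits, so the same holds for $\int f\nabla^{2k}\phi$. Now take $\phi$ to be $\gamma_{\theta_0}$ times a dilate of a fixed smooth cutoff, and let the dilation grow. Since $f\in L^2(\gamma_{\theta_0})$, dominated convergence proves the claim.

The claim, \eqref{eq:parseval} and the inequality $\sqrt{(2k)!}\le2^kk!$ give
\[
\frac{|\tr T_{2k}|}{2^kk!}\le\frac{\sqrt{2H}\,\|T_{2k}\|_F}{2^kk!}\le\sqrt{2HV/\rho}\;\theta_0^{-k}.
\]
So \eqref{eq:series} converges for complex $\theta$ with $|\theta-\theta_0|<\theta_0$. On $D'$ we have $|\theta-\theta_0|\le\theta_0-\rho$. Summing the geometric series proves the second inequality.
\end{proof}

\subsection{Poles of the Bayes predictor}

A zero of $M$ could be cancelled by a zero of $\partial_tM$. The next lemma shows that this cannot happen for all $t$.

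\begin{lemma}\label{lem:poles}
Let $\theta_*\in\cZ$, and let $B$ be an open disc centered at $\theta_*$. There is a nonempty open interval $J$ such that $\eta(t,\cdot)$ has a pole in $B$ for every $t\in J$.
\end{lemma}

\begin{proof}
Let $M(t_*,\theta_*)=0$. Shrink $B$ so that $M(t,\cdot)$ has no zero on $\partial B$ for $t$ near $t_*$. The integrals $\oint_{\partial B}\theta^k\eta(t,\theta)\,d\theta$, for $k\ge0$, are continuous in $t$. They all vanish exactly when $\eta(t,\cdot)$ has no pole in $B$. Hence the set of $t$ near $t_*$ that give a pole is open.

Suppose that this set is empty. The maximum principle then gives $|\partial_tM(t,\theta_*)|\le C|M(t,\theta_*)|$ near $t_*$. By Gr\"onwall's inequality, $M(\cdot,\theta_*)$ vanishes on an interval. This is impossible, because it is the Laplace transform of a nonzero complex measure with compact support.
\end{proof}

\subsection{Completing the proof}

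Constants below may also depend on $t$. Suppose that $\eta(t,\cdot)$ is not constant on $I'$. Its distance from the constants in $L^2(I')$ is positive, and Lemma~\ref{lem:continuation} bounds this distance by $C\sqrt{HV_H(t)}$. Therefore
\begin{equation}\label{eq:oneoverH}
H\,V_H(t)\ge c>0 .
\end{equation}

\paragraph{The case $\alpha=1$.} Fix any admissible $\rho$ and distinct $\theta_1,\theta_2\in I'$. If $\eta(\cdot,\theta_1)\equiv\eta(\cdot,\theta_2)$, then $M(\cdot,\theta_1)$ and $M(\cdot,\theta_2)$ are proportional. This makes $e^{-(\theta_1-\theta_2)u^2/2}$ almost surely constant, so $u$ is Rademacher. Since that is excluded, \eqref{eq:oneoverH} holds for every $t$ in some open interval $J$.

\paragraph{The case $\alpha<1$.} We may assume that $\alpha+\delta<1$. Choose $\theta_*\in\cZ$ with $\omega(\theta_*)<\alpha+\delta/2$. Define $\omega'$ in the same way as $\omega$, with $D'$ and $I'$ in place of $D$ and $I$. A path that hits $I$ before leaving $D$ also hits $I'$ before leaving $D'$, once $\rho$ is small enough. So we can fix $\rho$, and a disc $B\subset D'\setminus I'$ centered at $\theta_*$, such that $\omega'<\alpha+\delta/2$ on $B$.

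Take $J$ from Lemma~\ref{lem:poles}. Fix $t\in J$ and a pole $p\in B$ of $\eta(t,\cdot)$. A meromorphic function with a pole is not constant on $I'$, so \eqref{eq:oneoverH} holds. Let $Q$ be the monic polynomial of least degree for which $Q\eta(t,\cdot)$ has no pole in $D'$, and put
\[
W=Q\cdot\bigl(G-\eta(t,\cdot)\bigr).
\]
Since $Q(p)=0$, the value $W(p)=-(Q\eta(t,\cdot))(p)$ does not depend on $H$. It is nonzero by the minimality of $Q$. Lemma~\ref{lem:continuation} and \eqref{eq:oneoverH} give
\[
\|W\|_{L^2(I')}\le C\sqrt{V_H(t)},\qquad\sup_{D'}|W|\le C\sqrt{HV_H(t)} .
\]

Let $\nu$ be the hitting measure on $I'$ of Brownian motion started at $p$ and killed on $\partial D'$. It has mass $1-\omega'(p)$. It is dominated by the hitting measure without killing. By Harnack's inequality on the complement of $I'$ in the Riemann sphere, the latter is at most a constant times the arcsine law of $I'$. The arcsine density is in $L^{3/2}$, so H\"older's inequality gives
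\[
\int|W|^{2/3}d\nu\le C\|W\|_{L^2(I')}^{2/3}.
\]
The function $\log|W|$ is subharmonic. Using this fact, and then Jensen's inequality on $I'$, we obtain
\[
\log|W(p)|\le(1-\omega'(p))\log\bigl(C\sqrt{V_H(t)}\bigr)+\omega'(p)\log\bigl(C\sqrt{HV_H(t)}\bigr).
\]
Hence $V_H(t)\ge cH^{-\omega'(p)}\ge cH^{-\alpha-\delta/2}$.

\medskip
In both cases, $H^{\alpha+\delta}V_H(t)\to\infty$ for every $t$ in a bounded open interval $J$. Fatou's lemma and Lemma~\ref{lem:reduce} give $H^{\alpha+\delta}\liminf_d\cE_d(H)\to\infty$. This proves Theorem~\ref{thm:rate}(1). \qed

\section{Proof of Theorem~\ref{thm:rate}: the upper bound}\label{app:upper}

Fix $0<\delta<\beta<\beta'<\alpha$. No constant in this appendix depends on $d$. We write $\he_k$ for the orthonormal Hermite polynomials of $\cN(0,1)$, and $Z$ for a standard Gaussian variable. We use Cram\'er's inequality \cite[22.14.17]{as},
\begin{equation}\label{eq:cramer}
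|\he_k(x)|\le1.09\,e^{x^2/4}\qquad(k\ge0,\ x\in\R).
\end{equation}

\subsection{A zero-free domain}

Let $D^+$ be the open disc with center $\om$ and radius $\om+\rho$, where $0<\rho<\om$. Define $\omega^+$ in the same way as $\omega$, with $D^+$ in place of $D$.

As $\rho\downarrow0$, we have $\omega^+\uparrow\omega$ off $I$. Indeed, Brownian motion leaves a closed disc immediately after reaching its boundary, and it does not hit the point $0$. By Dini's theorem, the convergence is uniform on the compact set $\{|\theta-\om|\le2\om,\ |\im\theta|\ge2\pi/R^2\}$. In view of \eqref{eq:strip}, we can fix $\rho$ so that
\[
\Omega'=\{\omega^+<\beta'\}\quad\text{does not meet }\cZ .
\]
Put $\Omega=\{\omega^+\le\beta\}$. There is a conformal map $\varphi$ from $D^+\setminus I$ onto an annulus $\{1<|w|<\varrho\}$ such that $|\varphi|=\varrho^{\omega^+}$. Thus for $0<s<1$ the set $\Gamma_s=\{\omega^+=s\}$ is an analytic Jordan curve around $I$. In particular, $\Omega'$ is connected and $\Omega$ is a compact subset of it.

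\begin{lemma}\label{lem:regular}
The function $F(t,\theta)=(\eta(t,\theta)-\psi(t))/\theta$ is holomorphic in $\theta\in\Omega'$. For every $j\ge0$ and every compact $K\subset\Omega'$, the derivative $\partial_t^jF$ is bounded on $\R\times K$.
\end{lemma}

\begin{proof}
Since $u$ is bounded, $|M(t,\theta)|\le CM(t,0)$ on $\R\times\Omega'$, and $M(t,\om)\ge cM(t,0)$. The function $\theta\mapsto\log(CM(t,0)/|M(t,\theta)|)$ is nonnegative and harmonic on $\Omega'$. Harnack's inequality gives $|M(t,\theta)|\ge cM(t,0)$ on $\R\times K$. Using $\E[(u-\psi(t))e^{tu}]=0$, we can write
\[
F(t,\theta)=\frac{1}{M(t,\theta)}\,\E\Bigl[(u-\psi(t))\,e^{tu}\,\frac{e^{-\theta u^2/2}-1}{\theta}\Bigr].
\]
The numerator is entire in $\theta$. Every $t$-derivative of the numerator and of the denominator is $O(M(t,0))$ on $\R\times K$. The quotient rule completes the proof.
\end{proof}

\subsection{Polynomial approximation}

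\begin{lemma}\label{lem:walsh}
Let $Y$ be holomorphic on $\Omega'$ and real on $I$, with $\sup_\Omega|Y|\le1$. For every integer $N\ge2$ there is a real polynomial $G(\theta)=\sum_jg_j(\theta-\om)^j$, of degree at most $C\log N$, such that
\[
G(0)=0,\qquad\sup_{\theta\in I}|\theta Y(\theta)-G(\theta)|\le CN^{-\beta+\delta},\qquad
\sum_j\sqrt{j+1}\,|g_j|\,\om^j\le CN^{1-\beta}.
\]
The constant $C$ does not depend on $Y$ or $N$.
\end{lemma}

\begin{proof}
On $\Omega'\setminus I$ there is a Laurent expansion $Y=\sum_{j\in\mathbb Z}a_j\varphi^j$. Cauchy's estimates give $|a_j|\le\min(1,\varrho^{-\beta j})$. Put $k=\lceil\log N/\log\varrho\rceil$ and $Y_k=\sum_{j\le k}a_j\varphi^j$. This series converges on all of $D^+\setminus I$.

Fix $s\in(\beta,1)$ such that $\Gamma_s$ surrounds the closed disc with center $\om$ and radius $\om+\rho/2$. Summing geometric series gives
\[
\sup_{\Gamma_s}|Y_k|\le CN^{1-\beta},\qquad\sup_{\Gamma_\delta}|Y-Y_k|\le CN^{-\beta+\delta}.
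\]
For $\theta$ inside $\Gamma_s$, define
\[
\tilde Y(\theta)=\frac1{2\pi i}\oint_{\Gamma_s}\frac{Y_k(w)}{w-\theta}\,dw .
\]
For $\theta\in I$, move the contour to $\Gamma_\delta$ and subtract Cauchy's formula for $Y$. This gives $\sup_I|Y-\tilde Y|\le CN^{-\beta+\delta}$.

The $j$th Taylor coefficient of $\tilde Y$ at $\om$ has modulus at most $CN^{1-\beta}(\om+\rho/2)^{-j}$. Truncating at degree $C\log N$ therefore changes $\tilde Y$ by at most $1/N$ on $I$. Take the real parts of the remaining coefficients, and multiply by $\theta=(\theta-\om)+\om$. The resulting polynomial has all three properties.
\end{proof}

From now on, norms are taken in $L^2$ of the prompt distribution, with $t=m^\top x_q$ and $\theta=\|m\|^2$. Put $\sigma^2=2\om$ and $F_k(\theta)=\E[F(\sigma Z,\theta)\he_k(Z)]$. Each $F_k$ is holomorphic on $\Omega'$. By Lemma~\ref{lem:regular} and repeated Gaussian integration by parts, $\sup_\Omega|F_k|$ decays faster than every power of $k$. Together with \eqref{eq:cramer}, this gives the pointwise expansion
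\[
\eta(t,\theta)=\psi(t)+\sum_{k\ge0}\theta F_k(\theta)\,\he_k(t/\sigma).
\]
Given $m$, the variable $t$ has the law of $\theta u+\sqrt\theta Z$. Since $(\theta u+\sqrt\theta Z)^2/(2\sigma^2)\le\frac38Z^2+C$, inequality \eqref{eq:cramer} gives
\begin{equation}\label{eq:hermite-t}
\E[\he_k(t/\sigma)^2\mid m]\le C\qquad\text{for all }k.
\end{equation}

Apply Lemma~\ref{lem:walsh} to $F_k/\sup_\Omega|F_k|$ and rescale, to obtain a polynomial $G_k$ approximating $\theta F_k$. If $F_k=0$, take $G_k=0$. Define
\[
P(t,\theta)=\sum_{k\le N^\delta}G_k(\theta)\,\he_k(t/\sigma).
\]
By \eqref{eq:hermite-t} and the rapid decay of the $F_k$,
\begin{equation}\label{eq:P}
\|\eta(t,\theta)-\psi(t)-P(t,\theta)\|\le CN^{-\beta+\delta}.
\end{equation}
The polynomial $P$ has degree at most $CN^\delta$ and satisfies $P(t,0)=0$. If $u$ is symmetric, then $F$ is odd in $t$, and so is $P$.

\subsection{Replacing the norm by random projections}

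Define the even polynomials
\[
U_j(z)=\om^j\,\frac{\sqrt{(2j)!}}{(2j-1)!!}\,\he_{2j}\bigl(z/\sqrt{\om}\bigr).
\]
The generating function of the Hermite polynomials gives $\E U_j(\sqrt\theta Z)=(\theta-\om)^j$ for $\theta\ge0$.

For $0\le v\le1$ we have $\E\he_k(\sqrt vZ)^2\le2$. For $v\ge1/2$, this holds because the density of $\sqrt vZ$ is at most $\sqrt2$ times that of $Z$. For $v\le1/2$, it follows from \eqref{eq:cramer}. Since $(2j)!\le(2j+1)((2j-1)!!)^2$, we conclude that
\begin{equation}\label{eq:U}
\E U_j(\sqrt\theta Z)^2\le4(j+1)\,\om^{2j}\qquad(0\le\theta\le\om).
\end{equation}

Let $f(t,z)$ be the polynomial obtained from $P$ by replacing each $(\theta-\om)^j$ with $U_j(z)$. It has degree at most $CN^\delta$, and $f(0,0)=P(0,0)=0$. It is odd if $u$ is symmetric.

Let $a\sim\cN(0,I_d)$ be independent of the prompt. Given the prompt, $a^\top m\sim\cN(0,\theta)$. By Lemma~\ref{lem:walsh}, \eqref{eq:hermite-t} and \eqref{eq:U},
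\[
\E[f(t,a^\top m)\mid m,x_q]=P(t,\theta),\qquad\E f(t,a^\top m)^2\le CN^{2-2\beta}.
\]
The average over $N^2$ independent copies of $a$ therefore has mean square error at most $CN^{-2\beta}$. In particular, there are fixed vectors $a_1,\dots,a_{N^2}$ such that
\begin{equation}\label{eq:average}
\Bigl\|\eta(t,\theta)-\psi(t)-\frac1{N^2}\sum_{i=1}^{N^2}f(t,a_i^\top m)\Bigr\|\le CN^{-\beta+\delta}.
\end{equation}

\subsection{From polynomials to heads}

\begin{lemma}\label{lem:heads}
Suppose that $u$ is bounded and has nonvanishing cumulants. Let $\xi\in\R^p$ be a random vector with all moments. Let $f$ be a polynomial of degree at most $n$ with $f(0)=0$, which is odd if $u$ is symmetric. Then $f(\xi)$ is an $L^2$ limit of linear combinations of at most $(n+1)^{p+1}$ variables of the form $\psi(b^\top\xi)$.
\end{lemma}

\begin{proof}
The homogeneous polynomials of degree $j$ form a space of dimension at most $(j+1)^{p-1}$, which is spanned by $j$th powers of linear forms. For $s=b^\top\xi$, as $\varepsilon\to0$,
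\[
\varepsilon^{-j}\sum_{i=1}^j(-1)^{j-i}\binom ji\psi(i\varepsilon s)\longrightarrow\kappa_{j+1}s^j .
\]
Here we used $\psi(0)=0$. The left side is bounded by $|s|^j\sup|\psi^{(j)}|$, so the convergence holds in $L^2$. By hypothesis, $\kappa_{j+1}\ne0$ for every degree $j$ that occurs in $f$. Summing over $j\le n$ gives the stated count.
\end{proof}

A head with score $x_j^\top(b_1x_q+b_2a_i)$ and value $y_j$ has limit $\zeta\psi(b_1t+b_2a_i^\top m)$. Apply Lemma~\ref{lem:heads} with $p=2$ to each term of the average in \eqref{eq:average}, and add one head for $\psi(t)$. Since $\zeta$ is independent of $(m,x_q)$ and $\E\zeta^2=1$, we obtain
\[
\cE_d\bigl(\lceil CN^{2+3\delta}\rceil\bigr)\le CN^{-2\beta+2\delta}\qquad\text{for all }d\text{ and all }N\ge2 .
\]
The function $\cE_d$ is non-increasing. Letting $\beta\uparrow\alpha$ and $\delta\downarrow0$ proves Theorem~\ref{thm:rate}(2). \qed

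\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

The first layer has two heads, with scores $\pm y_j$ and values $\pm x_j$. Their outputs add up, in the limit, to
\[
(\psi(\zeta)-\psi(-\zeta))\,m=(\psi(1)-\psi(-1))\,\zeta m .
\]
The scalar factor is positive because $\psi$ is strictly increasing. After rescaling, the layer writes $\zeta m$ into the additional coordinates and leaves the others unchanged.

A head in the second layer can then use the score $x_j^\top(b_1x_q+b_2\zeta m)+b_3y_j$ and the value $y_j$. The convex functions $\hat\Lambda$ converge almost surely to the smooth function $\Lambda_\tau$, so their gradients converge locally uniformly. The head therefore has the almost sure limit $\zeta\psi(b^\top\xi)$, where $\xi=(t,\zeta\theta,\zeta)$.

Since $\theta=\xi_2\xi_3$, Lemma~\ref{lem:heads} applies with $p=3$ to $P(\xi_1,\xi_2\xi_3)$. By \eqref{eq:P}, $CN^{4\delta}$ heads achieve excess risk $CN^{-2\beta+2\delta}$ in every dimension. Letting $\delta\downarrow0$ proves the proposition. \qed

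\end{document}
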